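# Statistics of divorces under a rising acceptance threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ men and $N$ women with independent, uniformly distributed costs. Their common acceptance threshold is raised continuously from 0 to 1, and the matching must be stable at all times. We prove that the least possible number of divorces has mean $N(\log\log N+\gamma-1-\frac12\log2+o(1))$, where $\gamma$ is Euler's constant. A repair rule that does not know the future attains this mean up to $o(N)$. The mean is also obtained for all intermediate thresholds. It has a kink at one half of the threshold where the singles disappear.

*Keywords:* stable marriage, acceptance threshold, online optimization

## I. Introduction

When a control parameter of a disordered system is changed slowly, the system follows it through a sequence of sudden rearrangements. The stable marriage problem [1–3] has a natural parameter of this kind, namely the highest cost at which a person is still willing to marry. Each time it rises far enough to make one more pair acceptable, a long chain of divorces may follow.

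The statistics of the problem with random preferences go back to Wilson [4], Knuth [2] and Pittel [5]. Dzierzawa and Oméro [6] added an acceptance threshold $\Delta$ and derived self-consistent equations for the energies and the number of singles. They found that the singles disappear at $\Delta_c\simeq\log N/\sqrt N$, and argued that only one or a few stable matchings exist below this value. Rigorous results on such sparse markets are due to Kanoria, Min and Qian [7], Potukuchi and Singh [8], who proved that the transition is sharp, and Pittel [9]. All these results concern one threshold at a time.

Changing markets have been studied from other points of view. Blum, Roth and Rothblum [10] described how stability is restored after an entry or an exit. Bampis, Escoffier and Youssef [11] minimized the number of divorces in worst-case problems with two stages. Kanade, Leonardos and Magniez [12] maintained approximate stability under drifting preferences. Here we follow one random market through all thresholds and ask how many divorces it takes to get everybody married without ever losing stability. We know of no earlier estimate of this number.

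Section II defines the model and states the results. The repair rule is introduced in Section III and compared exactly with the Gale–Shapley (GS) algorithm in Section IV. Thresholds below and above $\Delta_c/2$ are treated in Sections V and VI, and Section VII contains the conclusions. The probabilistic estimates are proved in three appendices.

## II. The model

Man $i$ has cost $x(i,j)$ for woman $j$, and she has cost $y(j,i)$ for him. All costs are independent and uniform on $[0,1]$. A pair is *acceptable* if both its costs are at most $\Delta$. Only acceptable pairs appear on preference lists, and any such partner is preferred to being single. A matching of acceptable pairs is *stable* if no acceptable pair blocks it, that is, if no two such persons prefer each other to their present situation.

As in [6], $x_i$ and $y_j$ denote the costs in a given matching, singles have cost $\Delta$, and the energies are $X=\sum x_i$ and $Y=\sum y_j$. We call $y_j$ the *weight* of woman $j$.

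We use the following classical facts [1,3]. All stable matchings have the same singles, say $k$ of each sex. The man-oriented GS algorithm, with any order of proposals, yields the stable matching $A$ that is best for every man and worst for every woman. The woman-oriented version yields the opposite extreme $Z$.

A *history* assigns a stable matching to every $\Delta$, with finitely many changes. A change from $M$ to $M'$ consists of $|M'\setminus M|$ weddings and $|M\setminus M'|$ divorces. The two totals differ by the current number of couples, so it suffices to count weddings. Let $W_{\min}(\Delta)$ be the least number of weddings up to $\Delta$ over all histories, chosen with full knowledge of the costs. Let $W_{\rm rep}(\Delta)$ be the number under the repair rule of Section III.

We put $\ell=\log N$, $\Delta_c=\ell/\sqrt N$ and $a=\Delta\sqrt N$, and define $b>0$ and $K$ by
$$b^2=a^2(1-e^{-b}),\qquad K=Ne^{-b}.\tag{1}$$
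These are the equations of [6] for $b=X\Delta$ and for the number of singles. For large $a$ we have $b=a+o(1)$. We also need
$${\rm Ein}(b)=\int_0^b\frac{1-e^{-t}}t\,dt,\tag{2}$$
which equals $\log b+\gamma+o(1)$ for large $b$.

Our main result is that, for both $W=W_{\min}$ and $W=W_{\rm rep}$, uniformly in $\Delta$ as $N\to\infty$,
$$\frac{\langle W(\Delta)\rangle}N=o(1)+\begin{cases}{\rm Ein}(b),&\Delta\le\Delta_c/2,\\ {\rm Ein}(b)-\frac12\log(2\Delta/\Delta_c),&\Delta_c/2\le\Delta\le\Delta_c,\\ \log\log N+\gamma-\frac12\log2,&\Delta\ge\Delta_c.\end{cases}\tag{3}$$
At $\Delta=1$ there are $N$ couples, which gives the number of divorces quoted in the abstract. The leading term is also the typical value: for both choices of $W$,
$$\frac{W(1)}{N\log\log N}\to1\quad\text{in probability.}\tag{4}$$
Finally, the number $D$ of different couples ever formed by the repair rule satisfies
$$\langle D\rangle=O\big(N(\log\log\log N)^2\big).\tag{5}$$
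Under this rule, therefore, almost every wedding reunites a divorced couple.

## III. Repairing a stable matching

Let $M$ be stable. The *target* of a married man is the first woman after his wife on his list who prefers him to her situation in $M$. We draw an arrow from his wife to his target. A woman without an outgoing arrow is a *sink*: either she is single or her husband has no target.

If the arrows contain a cycle, we may move the husbands on it to their targets. This is the elimination of a rotation [3]. The women concerned improve. The result is stable, because no man has passed a woman who prefers him to her old partner. In particular, $Z$ has no cycle.

Conversely, *if the path of arrows from $w$ ends in a sink, then $w$ has the same partner in $M$ and $Z$.* Indeed, suppose that her partner changes. Her $M$-husband is then married in $Z$ to a woman further down his list, who prefers him to her $M$-husband. So he has a target $w'$, and he has reached or passed her. By the stability of $Z$, the partner of $w'$ changes too. The change thus propagates along the arrows for ever, and the path cannot end. It follows that $Z$ is the only stable matching without a cycle.

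As $\Delta$ grows, pairs become acceptable one at a time. We call the new pair $e=(i,j)$ a *man's arrival* if $x(i,j)=\Delta$, so that $j$ is last on the list of $i$. Everything said about men's arrivals has a mirror image for women's arrivals. Primes refer to the market just after the arrival.

Let $M$ and $M'$ be stable before and after a man's arrival. Their symmetric difference consists of paths and cycles. Let every person in it choose the couple that he or she prefers. A couple chosen by both members would block the other matching, unless it is $e$ and $i$ is single in $M$. A path has more persons than couples, so there is at most one path, and it starts at $i$ with $e$. Every couple other than this initial one is chosen exactly once.

Consequently, on each cycle all women prefer one matching and all men the other. On the path the women prefer $M'$, and the men other than $i$ prefer $M$. Since the path starts with a couple of $M'$, the number of singles never increases with $\Delta$.

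Giving every woman the better of her two partners therefore produces a matching $M\vee M'$. It is stable in the new market. Indeed, the woman in a blocking pair would prefer the man to both her partners. The man either has his situation from $M'$, and then the pair blocks $M'$, or he has his wife from $M$, and then the pair is not $e$ and blocks $M$.

The *repair rule* at a man's arrival is
$$M\longrightarrow M\vee A'.\tag{6}$$
It uses only the pairs that are currently acceptable. As in [10], it describes what happens if $i$, when single, proposes to $j$ and every displaced man continues down his list. We shall only need the formula (6).

A man's arrival is called a *men's event* if $i$ is single and $y(j,i)<y_j(A)$. At any other man's arrival all stable matchings remain stable, $A'=A$, and the rule does nothing. At an event, $A'$ is obtained from $A$ by resuming the GS algorithm with the proposal of $i$ to $j$. We call this sequence of proposals the *chain* of the event. Let $s$ be its number of engagements and $C$ the set of women who accept one. Only women in $C$ can prefer $A'$ to $M$, so the rule (6) makes at most $|C|\le s$ weddings.

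## IV. Comparison with the Gale–Shapley algorithm

Let $U(\Delta)$ be the sum of $s$ over the events of both sexes up to $\Delta$. On every interval, the increase of $U$ bounds that of $W_{\rm rep}$. The mean of $U$ can be found exactly.

Give the men a threshold $\alpha$ and the women a threshold $\beta$. After the costs are divided by $\alpha$ and $\beta$, the law of the acceptable pairs and their costs depends only on $p=\alpha\beta$. Let $g(p)$ be the mean, in the matching $A$, of
$$\Phi=\sum_j\log(\beta/y_j).\tag{7}$$
During a GS run we reveal a woman's cost for a suitor only when he proposes. She accepts with probability $y_j/\beta$, and $\Phi$ grows on average by $\int_0^{y_j}\log(y_j/y)\,dy/\beta=y_j/\beta$. Hence $g(p)$ is the mean number of engagements in a GS run, for any order of proposals that does not depend on the unrevealed costs of the women.

When $\alpha$ grows by $d\alpha$, an unacceptable pair arrives with $y(j,i)\in dy$ with probability $d\alpha\,dy/(1-p)$. Put $s=0$ for arrivals that are not events. The mean contribution of men's events is then
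$$\frac{d\alpha}{1-p}\Big\langle\sum_{(i,j)\ \rm unacceptable}\int_0^\beta s\,dy\Big\rangle=\beta\,\varphi(p)\,d\alpha\tag{8}$$
for some function $\varphi\ge0$, by the same rescaling.

If $\beta$ is held fixed while $\alpha$ grows from zero, the successive chains are pieces of a single GS run. Therefore $\int_0^p\varphi=g(p)$. Along the diagonal $\alpha=\beta$, the men's events contribute $\int_0^\Delta t\varphi(t^2)\,dt=g(\Delta^2)/2$, and so do the women's. Thus, for every $N$ and $\Delta$,
$$\langle U(\Delta)\rangle=g(\Delta^2).\tag{9}$$
On average, the entire history costs no more weddings than there are engagements in one GS run at the final threshold.

From now on $\delta\in(0,1/4)$ is fixed and $L=\ell^3$. A statement holds *quite surely* (q.s.) if it fails with probability $O(N^{-r})$ for every $r$, uniformly in the stated range of $a$. Such failures can be ignored in our averages, since all quantities have second moments bounded by a power of $N$.

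For $\delta\le a\le(1-\delta)\ell$, q.s. no list is longer than $L$ and every stable matching satisfies
$$k\sim K,\qquad \Delta X=b+o(1),\qquad\Delta Y=b+o(1),\qquad \Phi/N={\rm Ein}(b)+o(1)\tag{10}$$
(see Appendix A).

For larger thresholds we use the standard counting of records [2,13]. A woman accepts her $r$th proposal with probability $1/r$. At $\Delta=1$ she receives on average at most $H_N=\sum_{r\le N}1/r$ proposals [4]. Since $H_r\le\log(r+1)+\gamma$, Jensen's inequality gives $g(1)\le N(\log(H_N+1)+\gamma)$. As $g$ is increasing and $\delta$ is arbitrary, we obtain, uniformly in $\Delta$,
$$g(\Delta^2)/N={\rm Ein}(\min(b,\ell))+o(1).\tag{11}$$

We shall also need the rate of men's events per unit of $\Delta$, given the acceptable pairs and their costs. In the range of Eq. (10) it is, q.s.,
$$\lambda_m=\frac1{1-\Delta^2}\sum_{i\ \rm single}\ \sum_{j\ \text{not on the list of }i}y_j(A)\sim\frac{Kb}\Delta.\tag{12}$$
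The rate $\lambda_w$ of women's events has the same asymptotic value. Since $b\le a$, a nonnegative quantity $f$ attached to events satisfies
$$\Big\langle\sum_{\rm events}f\Big\rangle=O\Big(\int K\,\langle f\rangle_e\,da\Big).\tag{13}$$
Here $\langle\cdot\rangle_e$ means that the market is drawn at threshold $\Delta$, and $e$ is then drawn in proportion to its rate. Woman $j$ is chosen with probability at most $(1+o(1))y_j(A)/Y$.

## V. Thresholds below $\Delta_c/2$

Let $\delta\le a\le(\frac12-\delta)\ell$, so that $K\ge N^{1/2+\delta}$. A chain is *simple* if all its proposals go to different women.

A simple chain follows the arrows of $A$ from $j$ to a sink. By Section III, each of its $s$ women $w$ satisfies
$$y_w(A')<y_w(A)=y_w(Z).$$
She is therefore better off in every new stable matching than in every old one. Hence every history has at least $s$ weddings at this event.

In Appendix C we show that a chain has on average $O(N/K)$ proposals, and that
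$$\langle1_{\rm not\ simple}\rangle_e=O(N/K^2),\qquad\langle s\,1_{\rm not\ simple}\rangle_e=O(\ell^2N^2/K^3).\tag{14}$$
By Eq. (13), the chains that are not simple contribute $O(\ell^3N^{1-2\delta})$ to $\langle U\rangle$. In this range, the increase of $U$ is thus unavoidable, up to an error of mean $o(N)$.

To prove Eq. (4), we restrict attention to $\log\ell\le a\le\ell/4$. Let $h_j$ be the number of women on the path from $j$ to a sink in $A$, with $h_j=\infty$ if there is no such path. Put $f_j=\min(h_j,\lfloor\sqrt N\rfloor)$. Then q.s.
$$\sum_jy_jf_j\ge(1-o(1))\,\frac{YN}{2aK}\tag{15}$$
(see Appendix B). Omitting the women on one man's list changes the left side by at most $L\Delta\sqrt N$, which is negligible.

By Eq. (12), the sum of $f_j$ over men's events grows at a conditional rate of at least $(1-o(1))N/(2a)$ per unit of $a$. The sum minus its integrated rate is a martingale. Its variance is $o(N^2)$, because $f_j^2\le N$ and the mean number of events in this range is $o(N)$. Chains that are not simple contribute $o(N)$ on average, by Eqs. (13) and (14). At the other events, $f_j\le s$ weddings are forced.

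Adding both sexes gives $W_{\min}(1)\ge(1-o(1))N\log\ell$ with probability tending to one. Since $W_{\min}\le W_{\rm rep}$ and $\langle W_{\rm rep}(1)\rangle\le(1+o(1))N\log\ell$, Eq. (4) follows.

To prove Eq. (5), put $B=4\log\log\ell$ and call a pair *expensive* if one of its costs exceeds $B/\sqrt N$. On average only $B^2N$ pairs are not expensive. Apart from the $N$ final couples, every couple ever formed is also divorced. It therefore suffices to show that expensive couples have $O(N)$ divorces on average. By Eqs. (9), (11) and (14), we need only consider simple chains with $1\le a\le\ell/4$. For these, the rule dissolves exactly the couples of $A$ along the chain.

In this range, q.s. $\sum y_j^2=O(1)$ and $A$ has $O(Ne^{-B/2})$ expensive couples (see Appendix A). By the Cauchy–Schwarz inequality, their wives have total weight $O(\sqrt N/\log\ell)$. Each proposal after the first therefore dissolves an expensive couple with probability $O(1/(a\log\ell))$, and the first does so with probability $O(1/\log\ell)$. This makes $O(N/(aK\log\ell))$ such divorces per event. Equation (13) gives $O(N)$ in total, as required.

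## VI. Thresholds above $\Delta_c/2$

We now consider an interval $[\Delta_1,\Delta_2]$ on which $(\frac12+\delta)\ell\le a\le(1-\delta)\ell$. Here $N^\delta\le K\le2N^{1/2-\delta}$. All sums in this section run over events in this interval.

In this range a men's event carries $A$ almost exactly to the old $Z$, so the new set of stable matchings begins where the old one ended. A history must cross the whole set if the next event pushes in the same direction. It hardly has to move if the next event pushes back.

To make this precise, let $V$ be the set of women with different partners in $A$ and $Z$. Its size $v$ is also the number of such men. For a men's event, let $\zeta$ be the number of women with different partners in $A'$ and $Z$, and put
$$\varepsilon=\zeta+(s-|C|)+|C\cap V'|.$$
We show in Appendix C that
$$\langle\varepsilon\rangle_e=O(N^{1-\delta/3}/K),\qquad\langle v^2\rangle=O(N^2/K^2).\tag{16}$$
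Hence $\langle\sum\varepsilon\rangle=o(N)$ and $\langle\sum v^2\rangle=O(\ell N^{2-\delta})$, where $v$ is taken just before each event. The sets $C$ and $V$ differ in at most $\zeta$ women, so $|s-v|\le\varepsilon$. Equation (9) now yields
$$\Big\langle\sum v\Big\rangle=g(\Delta_2^2)-g(\Delta_1^2)+o(N)=O(N).\tag{17}$$

An arrival that is not an event may still enlarge the set of stable matchings. We call it *exceptional*. If a man's arrival $e=(i,j)$ is exceptional, some new stable matching contains $e$. Since $j$ is the last choice of $i$, so does $Z'$. Thus $Z$ is stable but no longer woman-optimal, and $e$ has closed a cycle of its arrows.

This means that the old path from $j$ ended at the wife of $i$, so $j$ determines $i$. Exceptional men's arrivals therefore have rate at most $N\Delta/(1-\Delta^2)$. The mean number of exceptional arrivals is $O(\ell^2)$.

An event is *irregular* if it is the first in the interval, or if an exceptional arrival has occurred since the previous event. By the Cauchy–Schwarz inequality,
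$$\Big\langle\sum_{\rm irregular}v\Big\rangle=O\big((\ell^2\cdot\ell N^{2-\delta})^{1/2}\big)=o(N).\tag{18}$$
Any other event is a *repetition* if the previous event belonged to the same sex, and a *reversal* if not.

Consider such an event $e_2$, and suppose that its predecessor $e_1$ is a men's event. The indices 0, 1, 2 refer to the times just before $e_1$, between the two events, and just after $e_2$.

Suppose first that $e_2$ is a reversal. The repair rule holds $M_1=M_0\vee A_1$. A woman has different partners in $M_1$ and $A_1$ only if she prefers $Z_0$ to $A_1$. The couples created at $e_2$ belong to $Z_2$, so their number is at most
$$|Z_2\setminus A_1|+|A_1\setminus M_1|\le\varepsilon(e_2)+\varepsilon(e_1).$$
At repetitions and irregular events we use the bound $s\le v+\varepsilon$. Altogether,
$$W_{\rm rep}(\Delta_2)-W_{\rm rep}(\Delta_1)\le\sum_{\rm repetitions}v+\sum_{\rm irregular}v+2\sum\varepsilon.\tag{19}$$

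Suppose next that $e_2$ is a repetition. Let $Q(e_2)$ consist of the women in $C(e_2)\setminus C(e_1)$ who have the same partner in $Z_0$ and $A_1$. Comparing this set with $V_1$ gives
$$|Q(e_2)|\ge v(e_2)-\varepsilon(e_2)-\varepsilon(e_1).$$
Each $w\in Q(e_2)$ has $y_w(A_2)<y_w(Z_0)$. In every history she therefore has a wedding in the closed interval from $e_1$ to $e_2$.

No wedding is counted twice. Two such intervals meet only if they belong to consecutive repetitions $e_1$ and $e_2$ of the same sex, and then $Q(e_1)\subseteq C(e_1)$ is disjoint from $Q(e_2)$. Thus every history has at least
$$\sum_{\rm repetitions}v-2\sum\varepsilon\tag{20}$$
weddings in the interval.

It remains to compare repetitions with reversals. Let $\sigma(\Delta)$ be $+1$ or $-1$ if the latest event belonged to the men or to the women, respectively. Put $\sigma=0$ if an event at $\Delta$ would be irregular. Both $\sigma$ and $v$ are determined by the past, so
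$$\Big\langle\sum_{\rm repetitions}v-\sum_{\rm reversals}v\Big\rangle=\int_{\Delta_1}^{\Delta_2}\big\langle\sigma v\,(\lambda_m-\lambda_w)\big\rangle\,d\Delta.\tag{21}$$
By Eq. (12), q.s. $|\lambda_m-\lambda_w|=o(\lambda_m+\lambda_w)$. Together with Eq. (17), this shows that the right side is $o(N)$. The bounds (19) and (20) therefore both have mean
$$\tfrac12\big(g(\Delta_2^2)-g(\Delta_1^2)\big)+o(N).\tag{22}$$

Three ranges have been left out: $a\le\delta$, $|a-\ell/2|\le\delta\ell$ and $a\ge(1-\delta)\ell$. By Eqs. (9) and (11), they contribute only $O(\delta N)+o(N)$ to $\langle W_{\rm rep}\rangle$. We add the result of Section V to Eq. (22), insert Eq. (11), and let $\delta\to0$. This proves Eq. (3).

## VII. Conclusions

We have determined the mean cost of keeping a uniformly random marriage market stable while its acceptance threshold rises. There are three regimes for $\Delta\gg1/\sqrt N$.

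Below $\Delta_c/2$, one wedding per man is needed whenever the threshold grows by a factor $e$, and almost all of these weddings are forced. Between $\Delta_c/2$ and $\Delta_c$, the set of stable matchings is wide enough to absorb every reversal of direction, and the rate is halved. The multiplicity of stable matchings thus has an effect of order $N$ well below the critical threshold of [6]. Above $\Delta_c$, only $o(N)$ further weddings are needed on average.

Knowledge of the future saves only $o(N)$ weddings on average. To leading order, the total equals the number of engagements in one GS run. The two processes are nevertheless very different: the GS algorithm never forms a couple twice, whereas the repair rule spends almost all its weddings on former couples.

The constant term in Eq. (3) has been established for the mean only. We have not determined the size of the fluctuations, nor whether the bound (5) can be improved to $O(N)$.

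## Appendix A: Energies and singles

Let $\delta\le a\le(1-\delta)\ell$. The length of a list is binomial with mean $a^2\le\ell^2$, so q.s. no list is longer than $L$.

We start from Knuth's integral [2,5] in the exponential form used in [6]. The idea of reading it as a law of independent exponential costs also appears in [14]. Given the costs of its $n=N-k$ couples, a matching is stable with probability
$$\prod_{(i,j)\notin M}(1-x_iy_j)\le e^{a^2-XY}.$$
Let $\mu$ be Lebesgue measure on $[0,\Delta)$ plus a unit atom at $\Delta$. There are $n!$ ways to pair the married persons. The mean number of stable matchings with given cost vectors is therefore at most
$$e^{a^2}\,\big[Y^ne^{-XY}\mu^N(dx)\big]\,\big[n!\,Y^{-n}\mu^N(dy)\big].\tag{A1}$$
In each bracket we read $n$ as the number of coordinates below $\Delta$, and we drop the constraint that the two numbers agree. The first bracket is then the law of $N$ independent variables $\min(E,\Delta)$, where $E$ is exponential with rate $Y$.

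We may assume $Y\ge N^{-3}$. Otherwise every woman has a cost below $N^{-3}$, which has probability at most $N^{-2N}$. Markov's inequality for the gamma distribution then gives
$$n!\,Y^{-n}=Y\int_0^\infty\theta^ne^{-\theta Y}d\theta\le2N\int_0^{N^5}\theta^ne^{-\theta Y}d\theta.$$
Since $\theta^ne^{-\theta Y}\mu^N(dy)$ is a probability measure, the second bracket has mass at most $2N^6$.

Consequently, a property of the independent variables that fails with probability at most $e^{-cL}$, for a constant $c>0$ and every $y$, holds q.s. in all stable matchings. The same is true with the sexes interchanged.

Put $B_1=\Delta Y$ and $B_2=\Delta X$; both are at most $a^2$. The inequalities of Chernoff and Hoeffding give
$$k=Ne^{-B_r}+O\big(\sqrt{LNe^{-B_r}}+L\big)\quad(r=1,2),\qquad B_2=a^2\,\frac{1-e^{-B_1}}{B_1}+O\big(a^2\sqrt{L/N}\big).\tag{A2}$$
The variables $\log(\Delta/y_j)$ have mean ${\rm Ein}(B_2)$ and exceed $t$ with probability at most $a^2e^{-t}$. Bernstein's inequality therefore gives $\Phi=N\,{\rm Ein}(B_2)+O(N^{2/3})$.

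It suffices to solve Eq. (A2) along subsequences. If $a$ converges, the limiting equations force $B_1=B_2=b$. If $a\to\infty$, the second equation shows that $B_1$ and $B_2$ cannot both stay bounded, and the first then shows that both diverge.

In the latter case $B_1B_2\le a^2+o(1)$, so the smaller of the two is at most $a+o(1)$. Hence $k\ge N^\delta/2\gg L$, and $k\sim Ne^{-B_1}\sim Ne^{-B_2}$. Thus $B_1-B_2\to0$, and the second equation gives $B_1=a+o(1)=b+o(1)$. This proves Eq. (10).

For $a\ge1$ we have $b/a>0.7$, so both rates $X$ and $Y$ exceed $\sqrt N/2$. The same deviation bounds then show that $\sum x_i^2$ and $\sum y_j^2$ are $O(1)$. They also show that $O(Ne^{-B/2})$ persons have a cost above $B/\sqrt N$, for $B=4\log\log\ell$.

## Appendix B: Paths of arrows

Let $\log\ell\le a\le(1-\delta)\ell$ and $\eta=\ell^2/N$. We condition on a matching being stable, with costs satisfying Eq. (10). Then $\Delta/Y\sim a/N$. By Appendix A, anything that fails with conditional probability at most $e^{-cL}$ holds q.s. for all stable matchings.

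Under this conditioning different pairs remain independent, and hence so do the targets of different men. A woman $w$ other than his wife qualifies as a candidate for man $i$ with probability
$$q_w=\frac{(\Delta-x_i)y_w}{1-x_iy_w}=O(\eta),$$
and his target is uniform among the candidates. It equals $w$ with probability $q_w\int_0^1\prod_{w'\ne w}(1-tq_{w'})\,dt$. These integrals agree for different $w$ up to factors $1+O(\eta)$.

Thus he has no target with probability at most $(1+o(1))e^{-Y(\Delta-x_i)}$. Given that he has one, it is $w$ with probability $(1+O(\eta))y_w/Y$.

Call a woman *heavy* if her weight is at least $Y/(4N)$. Each new arrow leads to a heavy woman with probability at least $2/3$. A path from a given start has $m$ arrows through distinct women, fewer than $m/2$ of them heavy, with probability at most $e^{-cm}$. Once $m/2$ heavy women have been visited, the next $m$ arrows avoid them with probability at most $e^{-m^2/(9N)}$. Hence q.s., for paths through distinct women,
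$$\text{every path with }m\ge L\text{ arrows has weight at least }\frac{mY}{8N},\tag{B1}$$
$$\text{no path contains more than }\ell^2\sqrt N\text{ women.}\tag{B2}$$

Next let $Y_t$ be the weight of the women whose path reaches a sink after exactly $t$ arrows. Put $R_t=Y-\sum_{u<t}Y_u$ and $\rho_t=Y_t/R_t$.

The single women contribute $k\Delta/Y\sim aK/N$ to $\rho_0$. Under the measure (A1), the sum of $e^{-Y(\Delta-x_i)}$ over married men is concentrated at $N\Delta Ye^{-\Delta Y}\sim aK$. So at most $(1+o(1))aK$ husbands have no target. Our upper bounds on their probabilities do not depend on the pairing, which is uniform in (A1). Chernoff's bound for sampling without replacement therefore limits the weight of their wives to $(1+o(1))aKY/N$. Thus q.s. $\rho_0\le(2+o(1))aK/N$.

We now reveal the generations in order, and set $\rho_t=0$ once $R_t<Y/\ell$. Until then, each woman outside the generations $0,\dots,t$ points into generation $t$ independently, with probability at most $(1+O(\eta))\rho_t$. So $\rho_{t+1}$ is a sum of independent terms in $[0,2\eta]$, with conditional mean at most $(1+O(\eta))\rho_t$. For $0<\theta\le1$ this gives
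$$\big\langle e^{\theta\rho_{t+1}/(2\eta)}\,\big|\,\text{past}\big\rangle\le\exp\Big(\theta(1+\theta)(1+O(\eta))\frac{\rho_t}{2\eta}\Big).$$
For $1\le t\le\sqrt N$, start with $\theta=1/(t\ell)$ and apply this inequality $t$ times. In the process $\theta$ grows by a factor $1+O(1/\ell)$. Markov's inequality at level $e^{-L}$ then shows that q.s.
$$\rho_t\le(2+o(1))\frac{aK}N+\frac{2t\ell^6}N\qquad(t\le\sqrt N).\tag{B3}$$

For $a\le\ell/4$ the second term is negligible, and the first is much larger than $N^{-1/2}$. We have $R_{t+1}=(1-\rho_t)R_t$ as long as $R_t\ge Y/\ell$. Since $\sum_jy_jf_j=\sum_{t<\lfloor\sqrt N\rfloor}R_t$, summing the geometric series proves Eq. (15).

## Appendix C: Estimates for one event

Let $\delta\le a\le(1-\delta)\ell$. We reveal the men's lists only as far as proposals are made. After the GS run, $A$ and the lists of the single men are known, so $e$ can be drawn without revealing anything else.

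When a man continues down his list, the next woman, if there is one, is uniform among those he has not yet approached. Her cost for him is uniform on $[0,\Delta]$. We may stop if a man has revealed more than $L$ entries. This has two consequences.

(i) A proposal reaches a given woman with probability at most $2/N$, and some single woman with probability at least $(k-L)/N$.

(ii) Let $F$ be a set of women of total weight $f\Delta$, with $f\ge2L$. The probability of reaching a given woman is at most $2/f$ times the probability of reaching a member of $F$ who prefers the suitor to her situation.

A chain ends at the latest when it reaches a single woman. By (i), its number $T$ of proposals has a geometric tail on the scale $N/K$. The mean number of its proposals to women whom it has already reached is $O(\langle T^2\rangle_e/N)=O(N/K^2)$. Since q.s. $T\le\ell^2N/K$, this proves Eq. (14). It also gives $\langle s-|C|\rangle_e=O(N/K^2)$.

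For the rest of this appendix, $a$ lies in the range of Section VI. We pass from $A$ to $Z$ by the following search, which is modelled on that of Ashlagi, Kanoria and Leshno [15].

Initially the single women are *frozen*. A *phase* starts at any unfrozen woman and follows the arrows of the current matching, finding each target by further proposals. When a cycle closes, its rotation is eliminated, and the search continues from the end of the part of the path that is still valid. When the path reaches a sink or a frozen woman, all its women are frozen and the phase ends. By Section III, frozen women already have their partners in $Z$. Their arrows are also those of $Z$, because the other women can only improve.

Suppose that, between two phases, the frozen women have weight $f\Delta$. Start the next phase at an unfrozen woman $w$. She changes her husband only if she receives a proposal before the phase ends, and afterwards she is frozen. As in the argument of Immorlica and Mahdian [16], property (ii) gives
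$$P(w\text{ does not yet have her partner in }Z\mid\text{past})\le2/f.\tag{C1}$$
This holds for every $w$, since $Z$ does not depend on the order of the phases. We always have $f\ge k$.

For two women $w$ and $w'$, start the first phase at $w$ and, if $w'$ is not yet frozen, the second at $w'$. Both belong to $V$ only if both receive a proposal before two proposals have reached single women. By (ii), this has probability $O(k^{-2})$. Hence $\langle v^2\rangle=O(N^2/K^2)$.

We may also run the search in the new market, once the chain has ended. Equation (C1) then gives $\langle|C\cap V'|\rangle_e=O(N/K^2)$.

It remains to bound $\zeta$. Consider first the women who prefer $A'$ to $Z$. If $j$ does not prefer $i$ to her situation in $Z$, then $Z$ remains stable and there are none. Otherwise marry $i$ to $j$, and move each husband on the path from $j$ in $Z$ to his target. A last husband without a target becomes single. As for a rotation, the result is stable in the new market, so no woman prefers $A'$ to it. The women in question therefore lie on this path, and by Eq. (B2) there are at most $\ell^2\sqrt N$ of them.

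The women who prefer $Z$ to $A'$ all belong to $V$. Given the market, $j$ lies in $V$ with probability $O(v\Delta/Y)$. This case contributes $O(\ell\langle v^2\rangle/N)=O(\ell N/K^2)$ to the mean.

In the remaining case $j\notin V$, start the first phase at $j$; if she is single, this phase is empty. We claim that throughout the phase no woman prefers the current matching $M$ to $A'$. This is true for $M=A$.

Woman $j$ strictly prefers $A'$ to $M$, since her partner never changes. Suppose that a married woman strictly prefers $A'$ to $M$. By Section III, her $M$-husband is then either single in $A'$, or married further down his list to a woman who prefers $A'$. He has thus reached or passed his target, if he has one. By stability, that target has in $A'$ a husband at least as good as he is. This property propagates along the whole path from $j$, so eliminating the cycle at its end preserves the claim.

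A woman who prefers $Z$ to $A'$ must therefore change her husband after the first phase. By Eq. (C1), the conditional mean number of women who do so is at most $2N/f$.

The first phase freezes the path from $j$ in $Z$. Put $m=\lceil KN^{\delta/2}\rceil$, so that $L\le m\le\sqrt N$. For $j\notin V$ we have $y_j(A)=y_j(Z)$. By Eq. (B3), applied to $Z$, the probability that $j\notin V$ and this path has fewer than $m$ arrows is
$$O\Big(\sum_{t<m}\rho_t\Big)=O(m^2\ell^6/N)=O(\ell^6N^{-\delta}).$$
In that case we use $f\ge k$. If the path has at least $m$ arrows, Eq. (B1) gives $f\ge m/(9\ell)$.

Collecting the contributions, we obtain
$$\langle\zeta\rangle_e=O\Big(\ell^2\sqrt N+\frac{\ell N}{K^2}+\frac{\ell^6N^{1-\delta}}K+\frac{\ell N^{1-\delta/2}}K\Big).$$
Since $N^\delta\le K\le2N^{1/2-\delta}$, this is $O(N^{1-\delta/3}/K)$. The other two terms of $\varepsilon$ have mean $O(N/K^2)$, which completes the proof of Eq. (16).
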